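# Optimally Fast Decision Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce an incremental decision tree learner, Inherited Count Tree, and use it to determine how many examples a one-pass learner needs to reach the asymptotic batch tree. For trees of depth $h$, with many attributes and closely competing splits, we find the worst-case overhead relative to batch learning up to constant factors. With arbitrary attributes it is $h$, for every learner with polynomial memory. With independent attributes it is $\log h$ for memory between linear and quadratic in the number of attributes, and constant just above quadratic memory. One formula covers all intermediate degrees of dependence. Inherited Count Tree attains all of these rates.

## 1 Introduction

We present a stream learning algorithm, Inherited Count Tree (ICT), and prove that its statistical efficiency is optimal.

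Hoeffding Tree (HT) [7] was designed to reproduce, in one pass, the tree that a batch learner would build from unlimited data. Manapragada, Webb and Salehi [14] sought to approach that tree from fewer examples. Their Hoeffding Anytime Tree (HATT) splits early and revises later, and they argue that it converges, without giving a rate. They also identify the obstacle: a node gathers no evidence until its parent has split, so waiting times accumulate down the tree.

Is this cascade a defect of particular algorithms, or must every stream learner pay for it? Table 1 gives the answer. It depends on memory and on a number $\kappa\in[1,h]$, which bounds the factor by which other attributes can change the probability of an attribute value.

| Memory, for $d$ attributes | Independent | $\kappa$-dependent | Arbitrary |
|---|---|---|---|
| $d^{1+\gamma}$ to $d^{2-\gamma}$ | $\log h$ | $\kappa\log(eh/\kappa)$ | $h$ |
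| $d^{2+\gamma}$ to any fixed polynomial | $1$ | $\kappa$ | $h$ |

*Table 1: Examples needed by the best one-pass learner, divided by examples needed by the best batch learner. Every entry is tight up to constants (Theorem 2.1).*

For arbitrary attributes, no scheme for revising, restructuring or sketching removes the cascade. For weakly dependent attributes, the dependence on depth can be reduced exponentially, using the kind of counts that HATT already keeps at internal nodes. A learner that commits to each split from the node's own examples, as HT does, pays the factor $h$ even then (Proposition 5.5).

ICT rests on a simple observation. A long path can carry substantial probability only if most of its splits remove very little. A new node is therefore nearly equal to an ancestor that has been counting for a long time. ICT takes the ancestor's frequencies and subtracts those of the small branches that have since left the path, each measured over its own lifetime. The variance of the result is a harmonic sum. Section 5 shows that the same sum limits every learner with subquadratic memory.

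## 2 Background

Examples $(X,Y)$ are drawn independently from a distribution $P$. There are $d$ nominal attributes with at most $v$ values each, and $c$ classes. We treat $v$ and $c$ as constants, and identify a node $u$ with the event that an example reaches it.

**Gain.** For an attribute $a$ not tested above $u$, let $w_x=P(X_a=x\mid u)$. Let $\eta_x$ be the class distribution given $u$ and $X_a=x$. The gain is

$$G(u,a)=\min_{z\in\Delta}\sum_x w_x\,\Phi(\eta_x,z).\tag{1}$$

For Gini gain, $\Phi$ is squared Euclidean distance and $\Delta$ is the probability simplex. For information gain, $\Phi$ is Kullback–Leibler divergence. In that case we assume $P(Y=y\mid X)\ge\eta_0$ for a fixed $\eta_0\in(0,1/4]$, and $\Delta$ consists of the distributions with all entries at least $\eta_0$. In both cases the minimizer is the class distribution at $u$. All our results hold for both criteria.

**Target.** The asymptotic batch tree $DT_*$ splits each node on its attribute of largest gain, and stops where all gains vanish. A node of $DT_*$ is *principal* if its depth is less than $h$ and $P(u)\ge p$. There are at most $h/p$ principal nodes. A learner *succeeds* if its tree makes the same decision as $DT_*$ at all of them.

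**Margin.** As in [14], we exclude ties. We say that $P$ has *margin* $\varepsilon$ if, at each principal internal node, the best value of $\sqrt G$ exceeds both zero and the value for every other attribute by at least $\varepsilon$. The square root is the scale on which sampling error is bounded uniformly for common and rare attribute values (Lemma 3.1).

**Dependence.** The attributes are *$\kappa$-dependent* if

$$P(X_a=x\mid E)\le\kappa\,P(X_a=x\mid E')\tag{2}$$

for all $a,x$ and all events $E,E'$ of positive probability determined by the other attributes. Independence is the case $\kappa=1$. A naive Bayes model with per-attribute likelihood ratios at most $\kappa$ also satisfies (2). The condition does not involve the label.

For $1\le\kappa<h$, let $\mathcal P$ be the set of $\kappa$-dependent distributions with margin $\varepsilon$. For $\kappa=h$, let $\mathcal P$ contain *all* distributions with margin $\varepsilon$.

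**Learners.** A learner with memory $M$ retains $M$ bits between examples. Its updates may be randomized, time-dependent and computationally unbounded. Let $n^*(M)$ be the least number of examples with which such a learner can succeed with probability $2/3$ for every $P\in\mathcal P$. Batch learning is the case $M=\infty$.

**Theorem 2.1.** *For every $\gamma\in(0,1/3]$ there is a constant $C_\gamma$ with the following property. Let $v=c=2$, $h\ge3$, $p\le1/4$, $1\le\kappa\le h$, and*

$$d\ge(h/p)^{C_\gamma},\qquad \exp(-d^{\gamma/2})\le\varepsilon\le d^{-C_\gamma}.$$

*Put $n_B=\ln d/(p\varepsilon^2)$. Up to factors depending only on $\gamma$ and $\eta_0$,*

$$n^*(M)\asymp\begin{cases}\kappa\ln(eh/\kappa)\,n_B,& d^{1+\gamma}\le M\le d^{2-\gamma},\\ \kappa\,n_B,& d^{2+\gamma}\le M\le d^{1/\gamma},\\ n_B,& M=\infty.\end{cases}$$

The guarantee for ICT (Theorem 3.4) needs no relation between $d,h,p$ and $\varepsilon$. The streaming lower bounds require a polynomially small margin, since otherwise the learner could store a whole batch sample.

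## 3 Inherited Count Tree

For a node $u$ other than the root, let $L_u$ be the union of its siblings. For the root, $L_u=\emptyset$. ICT waits longer at a node when more probability has just left its path, as measured by

$$\operatorname{len}(s,x)=\frac1s-\frac1{s+x}.$$

There are two variants. $\mathrm{ICT}_1$ counts the values of $(X_a,Y)$ for every $a$, and has overhead $F=\kappa\ln(eh/\kappa)$. $\mathrm{ICT}_2$ counts the values of $(X_a,X_b,Y)$ for every $a,b$, and has overhead $F=\kappa$. In this section constants depend only on $v,c,\eta_0$, and $C$ is a sufficiently large one.

> **Algorithm 1: Inherited Count Tree**
>
> **Input:** $h,p,\varepsilon,\kappa$ and a failure probability $\delta\le1/3$.
>
> Set $K=\lceil C\ln(dh/(p\delta))\rceil$, $N=CF/\varepsilon^2$ and $n_0=\lceil h/p\rceil$. Read the stream in rounds of $2K$ examples. In each round, $K$ are *clock examples*, and the others go one to each of $K$ groups.
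>
> From its creation onward, every node, leaf or internal, keeps separate counts for each group. Start with the root. Each node $u$ of depth less than $h$ proceeds as follows.
>
> 1. **Probe.** Compute the frequencies $\hat P(u)$ and $\hat P(L_u)$ among the clock examples of its first $n_0$ rounds. If $\hat P(u)<p/2$, remain a leaf.
> 2. **Wait** a further $\lceil N\ell_u\rceil$ rounds, where $\ell_{\rm root}=1/p$ and otherwise
> $$\ell_u=\operatorname{len}\big(\hat P(u)/2,\ 2\hat P(L_u)+p/h\big)+\frac1{hp}.$$
> 3. **Decide.** Call EstimateGains. Split on the attribute with the largest estimate $\hat G$ if $\sqrt{\hat G}>\varepsilon/2$. Otherwise remain a leaf.
>
> Stop growing if the number of nodes would exceed $1+5vh/p$.

Let $u_0,\dots,u_j=u$ be the path to the deciding node. Write $L_l=L_{u_l}$, $\ell_l=\ell_{u_l}$ and $A_l=\ell_l+\dots+\ell_j$, with $A_{j+1}=0$. When $u$ decides, $u_l$ and its siblings have existed for $\tau_l\ge NA_l$ rounds. Within a group, $\langle\varphi\rangle_l$ denotes the average of $\varphi$ over the examples of those rounds.

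Let $B_l$ indicate that the attribute tested at $u_{l-1}$ differs from the value leading to $u_l$. This is defined for every example, whether or not it reaches $u_{l-1}$. Put $V_l=B_{l+1}+\dots+B_j$.

> **Function 2: EstimateGains($u$)**
>
> 1. Let the *anchor* $i$ be the largest index with $A_i\ge1/(4\kappa\hat P(u))$. The index $0$ always qualifies.
> 2. For each untested attribute $a$, each cell $f=\mathbf 1\{X_a=x,Y=y\}$ and each group, compute
> $$\mathrm{ICT}_1:\quad\langle\mathbf 1_{u_i}f\rangle_i-\sum_{l=i+1}^j\langle\mathbf 1_{L_l}f\rangle_l,$$
> $$\mathrm{ICT}_2:\quad\langle\mathbf 1_{u_i}(1-V_i)f\rangle_i+\sum_{l=i+1}^j\langle\mathbf 1_{L_l}V_lf\rangle_l.$$
> 3. Take the median over groups, replacing negative values by zero. Normalize each attribute's table to total mass one.
> 4. Obtain $\hat G(u,a)$ from (1), using the row sums as weights and the Euclidean projections of the row distributions onto $\Delta$. An all-zero table gets $\hat G=0$.

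Each expression in step 2 is a linear combination of stored counts.

### 3.1 Convergence

We first show that accurate tables give accurate gains.

**Lemma 3.1.** *Let $\pi=P(u)$ and $\alpha\le1/(2vc)$. Suppose a nonnegative table estimates each $P(u,X_a=x,Y=y)$ within $\alpha\pi\sqrt{w_x}$. Then $|\sqrt{\hat G(u,a)}-\sqrt{G(u,a)}|=O(\alpha)$.*

*Proof.* The table's total is within $vc\alpha\pi$ of $\pi$. After normalization, each cell is therefore within $O(\alpha\sqrt{w_x})$ of $w_x\eta_x(y)$. Rows with $w_x=0$ contribute nothing. For the others,

$$|\sqrt{\hat w_x}-\sqrt{w_x}|=O(\alpha),\qquad\sqrt{w_x}\,\|\hat\eta_x-\eta_x\|=O(\alpha).$$

Projection onto $\Delta$ preserves the second bound. If $\hat w_x=0$, then $\sqrt{w_x}=O(\alpha)$ and the bound holds for any $\hat\eta_x$.

The function $\sqrt{\Phi(\cdot,z)}$ is bounded and Lipschitz on $\Delta$, uniformly in $z\in\Delta$. This is immediate for Gini gain. For information gain, derivatives of $\Phi(\cdot,z)$ along unit directions in the simplex are at most $\|\eta-z\|/\eta_0$, while $\Phi(\eta,z)\ge\|\eta-z\|^2/2$ by Pinsker's inequality.

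For each $z$, estimation thus moves the vector $(\sqrt{w_x\Phi(\eta_x,z)})_x$ by $O(\alpha)$. The minimum over $z$ of its norm is $\sqrt G$. ∎

Call the probe at $u$ *accurate* if $|\hat P(E)-P(E)|\le(P(E)+p/h)/4$ for $E=u$ and $E=L_u$. By Bernstein's inequality, conditionally on the stream before the node's creation, this fails with probability at most $4e^{-K/35}$.

**Lemma 3.2.** *Suppose $u_0,\dots,u_j=u$ are principal and their probes are accurate. Put $\pi=P(u)$. Then all of these nodes pass their probes, $A_0\le82/p$, and $A_i\ge1/(6\kappa\pi)$. If $i<j$, then $\kappa<h$ and*

$$A_{i+1}\le\frac1{2\kappa\pi},\qquad P(L_l\mid u_{l-1})\le2\pi\ell_l,\qquad P(L_l)\le4\pi^2\ell_l\quad(i<l\le j).\tag{3}$$

*Proof.* Accuracy gives

$$\tfrac12P(u_l)\le\hat P(u_l)\le\tfrac32P(u_l),\qquad P(L_l)\le2\hat P(L_l)+p/h\le3P(L_l)+2p/h.$$

In particular, every probe is passed. For $l\ge1$ put

$$r_l=\operatorname{len}(P(u_l),P(L_l))=\frac1{P(u_l)}-\frac1{P(u_{l-1})}.$$

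The function $\operatorname{len}$ decreases in $s$ and is increasing and concave in $x$. It satisfies $\operatorname{len}(s/4,x)\le16\operatorname{len}(s,x)$ and $0\le\operatorname{len}(s,x)\le x/s^2$. Hence

$$r_l+\frac1{hp}\le\ell_l\le48r_l+\frac{33}{hp}.$$

The $r_l$ telescope to at most $1/p$, so $A_0\le82/p$.

The threshold defining the anchor lies between $1/(6\kappa\pi)$ and $1/(2\kappa\pi)$. This gives the bounds on $A_i$ and $A_{i+1}$. If $\kappa=h$, then $A_j\ge1/(hp)$ already exceeds the threshold, so $i=j$.

Finally, $1/\pi-1/P(u_i)\le A_{i+1}\le1/(2\pi)$, so $P(u_i)\le2\pi$. The rest of (3) follows from $P(L_l)=r_lP(u_l)P(u_{l-1})$. ∎

**Lemma 3.3.** *Fix a path and a schedule as in Lemma 3.2, independently of a group's examples. That group's estimate has mean $P(u,X_a=x,Y=y)$ and variance $O(Fw_x\pi^2/N)$.*

*Proof.* Both estimates have the form $\sum_{l=i}^j\langle\varphi_l\rangle_l$ with $\sum_l\varphi_l=\mathbf 1_uf$. For $\mathrm{ICT}_1$ this holds because $u,L_{i+1},\dots,L_j$ partition $u_i$. For $\mathrm{ICT}_2$, note also that $V_i=0$ on $u$ and $V_i=1+V_l$ on $L_l$. Both estimates are therefore unbiased.

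Each example contributes the sum of $\varphi_l/\tau_l$ over those $l\ge i$ for which $u_l$ already exists. The functions $\varphi_{i+1},\dots,\varphi_j$ have disjoint supports. The square of the contribution is thus at most twice the sum of the squares of its terms. Summing over independent examples,

$$\operatorname{Var}\le\frac2N\sum_{l=i}^j\frac{\mathbb E\varphi_l^2}{A_l}.\tag{4}$$

Write $w=w_x$. If $i=j$, the sum is at most $6\kappa w\pi^2$ and we are done. Otherwise (2) is available, and with (3) it gives

$$P(L_l,X_a=x)\le4\kappa w\pi^2\ell_l,\qquad P(u_i,X_a=x)\le w\pi+4\kappa w\pi^2A_{i+1}\le3w\pi.$$

For $\mathrm{ICT}_1$, the anchor term in (4) is at most $18\kappa w\pi^2$. The other terms total at most $4\kappa w\pi^2$ times

$$\sum_{l=i+1}^j\frac{\ell_l}{A_l}\le1+\ln\frac{A_{i+1}}{A_j}\le\ln\frac{eh}\kappa.$$

Here we used $\ell_l/A_l\le\ln(A_l/A_{l+1})$ for $l<j$, and $A_j\ge1/(hp)$.

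For $\mathrm{ICT}_2$, condition on $X_a=x$ and on $L_l$, or on $u_i$ when $l=i$. By (2) and (3), each $B_t$ with $t>l$ equals one with probability at most $2\kappa\pi\ell_t$. The same holds after also conditioning on another $B_{t'}$. With $y_l=2\kappa\pi A_{l+1}\le1$, the conditional mean of $V_l^2$ is therefore at most

$$y_l+y_l^2\le\min(2,\ 4\kappa\pi A_l).$$

Since $(1-V_i)^2\le1+V_i^2$, the anchor term is at most $54\kappa w\pi^2$. The other terms total at most $16\kappa^2w\pi^3A_{i+1}\le8\kappa w\pi^2$. ∎

**Theorem 3.4.** *For every $P\in\mathcal P$, with probability at least $1-\delta$, ICT succeeds within*

$$O\left(\Big(\frac F{\varepsilon^2}+h^2\Big)\frac1p\ln\frac{dh}{p\delta}\right)$$

*examples.*

*Proof.* Consider a reference run on the same stream, restricted to principal nodes, in which step 3 always makes the decision of $DT_*$. Its schedule depends only on the clock examples. All its probes are accurate with probability at least $1-\delta/3$. Condition on clock examples for which this holds.

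Let $\alpha$ be a small enough constant multiple of $\varepsilon$ that the error in Lemma 3.1 is at most $\varepsilon/4$. By Lemma 3.3 and Chebyshev's inequality, each group estimates a given cell within $\alpha\pi\sqrt{w_x}$ with probability at least $3/4$. The groups are independent, so the median fails with probability at most $e^{-K/8}$. There are at most $dvch/p$ cells. With probability at least $1-\delta/3$, every square-root gain in the reference run is therefore estimated within $\varepsilon/4$. By the margin assumption, these estimates prescribe the correct decisions. By induction on depth, the actual run agrees with the reference run, unless the node limit stops it.

In the actual run, a node with an accurate probe can split only if $P(u)\ge p/5$. There are at most $5/p$ such nodes at each depth. The limit can thus stop the run only if one of the at most $1+5vh/p$ nodes created had an inaccurate probe. This has probability at most $\delta/3$.

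By Lemma 3.2, all principal nodes decide within $82N/p+h(n_0+1)$ rounds of $2K$ examples. ∎

The margin need not be known. Run ICT successively with margins $2^{-r}$ and failure probabilities $\delta/(2r^2)$, for $r=1,2,\dots$, and deploy the last completed tree. With probability at least $1-\delta$, every run with $2^{-r}\le\varepsilon$ succeeds.

### 3.2 Time and Space Complexity

**Space Complexity:** There are $O(h/p)$ nodes. Each holds $O(Kd)$ counters in $\mathrm{ICT}_1$, which is HATT's requirement per node times the logarithmic factor $K$. In $\mathrm{ICT}_2$ each holds $O(Kd^2)$. After $n$ examples, a counter takes $O(\log n)$ bits.

**Time Complexity:** An example updates one group along one path. This takes $O(hd)$ operations in $\mathrm{ICT}_1$, as in HATT, and $O(hd^2)$ in $\mathrm{ICT}_2$. Each node decides once, in $O(Khd)$ or $O(Kh^2d)$ operations respectively.

## 4 Related Work

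Most statistical refinements of HT concern the test applied at a single node. They include normal approximations [12], McDiarmid bounds [19], sharper confidence intervals [6] and anytime-valid tests [2]. HATT [14] changes the comparison being tested and allows revision. PLASTIC [11] restructures subtrees that HATT would discard. To our knowledge, no earlier work determines how many examples an arbitrary bounded-memory learner needs to reach $DT_*$.

The closest algorithmic work is MIST [18], which initializes new leaves from their parent through Gaussian and naive Bayes approximations. Its guarantees for inheritance concern posterior variance under that model. The estimates of ICT are unbiased without a model, as exact recovery requires.

Subtracting a sibling's histogram from its parent's is a familiar way to save computation on a fixed sample, used for example in LightGBM [13]. Estimating the terms of a telescoping sum with different sample sizes is the idea of multilevel Monte Carlo [9]. ICT combines these ideas with a waiting schedule and the median of means [1].

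Other work drops the i.i.d. assumption. Pham, Ta and Vu [17] and Ta and Vu [21] bound the space needed to find one numerical split in an arbitrary stream. Bressan, Damay and Sozio [4] maintain an approximately greedy tree under updates, but store the data.

Our lower bound builds on Shamir [20] and Dagan and Shamir [5]. The latter show that finding one weak hidden correlation among $k$ attributes at the batch rate takes memory of about $d^k$. Dividing the learner's information among independent coordinates is standard in that literature [3, 20]. Our problem contains a chain of hidden attributes, each easy to find once its predecessors are known, and the question is how much their waiting times can overlap. The argument is in the spirit of pointer chasing [16], which has also been applied to randomly ordered streams [10]. Lemma 5.2 is a quantitative instance of Le Cam's Gaussian approximation of experiments [8, 15].

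## 5 Optimality

Throughout this section the parameters satisfy the assumptions of Theorem 2.1, and $k$ is an integer with $1\le k\le\lceil1/\gamma\rceil+1$. Implicit constants, including exponents in $d^{O(1)}$, do not depend on $C_\gamma$, which is chosen last.

### 5.1 Hard Streams

We build a tree with one long path. Each split on the path is hidden among decoys, and only its interactions with nearby splits distinguish it.

Choose integers $m\ge1$ and $H$ with

$$2m\le H\le h-1,\qquad H/(2m)\le\kappa.$$

Put $D=\lfloor d/h\rfloor$, $q=1/(8H)$ and $\theta=1/(16m)$.

**Attributes.** There are $H$ levels of binary attributes $X_{j,a}$. Each level $j\le m$ has one attribute, with index $a_j^*=1$. Each *secret* level $j>m$ has $D$ attributes and an unknown index $a_j^*\in[D]$.

A latent variable $R$ equals $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,2H\}$. Level $j$ is *active* when $j\le R<j+2m$. Given $R$, the attributes are independent. Their mean $q_j(R)$ is $\theta$ at active levels and $q$ elsewhere. Note that $\sum_jq_j(R)\le1/4$.

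One further attribute $X_0$ is an independent Bernoulli($p_0$) variable. Any remaining attributes are independent fair coins. Define

$$u_t=\{X_0=1,\ X_{l,a_l^*}=0\text{ for all }l\le t\},$$

and choose $p_0$ so that $P(u_{H-1})=p$. Then $p\le p_0\le4p/3$, and $p_0$ does not depend on $a^*$.

**Interactions.** Let $\mathcal S$ be a family of at most $H^2$ sets of $k$ levels. Each $S\in\mathcal S$ has a secret largest level $j$ and lies in $\{j-m,\dots,j\}$. For a choice $a=(a_l)_{l\in S}$ of one attribute per level, put

$$\phi_{S,a}=(-1)^{k-1}\,\frac{\mathbf 1\{j\le R<j+m\}}{\sqrt\rho}\prod_{l\in S}\frac{X_{l,a_l}-\theta}{\sqrt{\theta(1-\theta)}},\qquad\rho=\frac m{4H}.$$

The indicated event has probability $\rho$, and all levels of $S$ are active on it. Conditional independence makes these functions orthonormal. Choose weights $\beta_S>0$ with

$$\sum_{S:\max S=j}\beta_S=20\,\varepsilon\,\theta^{-(k-1)/2}\quad\text{for each secret level }j.\tag{5}$$

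Set $g_1=\sum_S\beta_S\phi_{S,a_S^*}$.

**Ordering.** A second function, which does not depend on $a^*$, forces the levels to be used in order:

$$g_0=\mathbf 1\{R=0\}\sum_{j=1}^Hb_je_j,\qquad e_j=q+\sum_a(X_{j,a}-q)+\frac1q\sum_{a<a'}(X_{j,a}-q)(X_{j,a'}-q).$$

Here $b_j=b(2-j/H)$, where $b$ is defined by

$$\frac{b\sqrt q}{4H}=2\|g_1\|_\infty+4\varepsilon.\tag{6}$$

By symmetry, $\|g_1\|_\infty$ does not depend on $a^*$. Setting any one attribute of level $j$ to zero cancels the constant and linear parts of $e_j$. This removes the direct effect of that level's decoys.

**Label.** Let $Y\in\{-1,1\}$. Its mean given $(X,R)$ is $1/2$ when $X_0=0$, and $g=g_0+g_1$ when $X_0=1$. We have $\|g\|_\infty\le\varepsilon d^{O(1)}\le1/2$, so both classes always have probability at least $1/4$.

**Lemma 5.1.** *For every $a^*$, this distribution belongs to $\mathcal P$. The tree $DT_*$ splits the root on $X_0$, and splits the principal node $u_t$ on $X_{t+1,a^*_{t+1}}$ for $0\le t<H$.*

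*Proof.* Given any event on the other attributes, $X_{j,a}$ has mean in $[q,\theta]$. Since $(1-q)/(1-\theta)\le\theta/q=H/(2m)\le\kappa$, condition (2) holds.

At the root, $X_0$ has square-root gain $\Omega(\sqrt p)$ and every other attribute has $O(\|g\|_\infty)$. So $X_0$ wins by more than $\varepsilon$. All gains vanish at $\{X_0=0\}$. The node $u_H$ and the siblings of $u_1,\dots,u_H$ have probability less than $p$. It remains to examine $u_t$ for $t<H$.

Define the *score* of an untested attribute $Z$ as $\operatorname{Cov}(Z,g\mid u_t)/\sqrt{\operatorname{Var}(Z\mid u_t)}$. Gini gain is exactly half the squared score. By Taylor's theorem, information gain equals this quantity times a factor between $1$ and $1/(1-\|g\|_\infty^2)$. In both cases,

$$\sqrt G=|\text{score}|/\sqrt2+O(\|g\|_\infty^3),$$

and the error is less than $\varepsilon/2$. It suffices to show a lead of $4\varepsilon$ in absolute score. We treat the contributions of $g_0$ and $g_1$ separately.

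*Comparing levels.* Conditioning on $u_t$ reweights $R=r$ in proportion to $\prod_{l\le t}(1-q_l(r))\in[3/4,1]$. Each probability therefore changes by a factor in $[3/4,4/3]$. In particular, $\rho_0=P(R=0\mid u_t)\ge3/8$. All untested attributes of level $l$ have the same conditional mean $\mu_l$, and

$$q\le\mu_l\le q+\theta\cdot\frac43\cdot\frac m{2H}=\frac{4q}3.$$

For $r>t$, the number of active levels among $1,\dots,t$ is nonincreasing in $r$, so the weight of $r$ is nondecreasing. Hence $\mu_l$ is nondecreasing in $l$ for $l>t$.

By the cancellation in $e_1,\dots,e_t$,

$$\operatorname{Cov}(X_{l,a},g_0\mid u_t)=\rho_0\Big(b_lq(1-q)\mathbf 1\{l>t\}-(\mu_l-q)\,q\sum_{j>t}b_j\Big).$$

The subtracted term lies in $[0,bq/12]$. Let $s_l$ be this covariance divided by $\sqrt{\mu_l(1-\mu_l)}$. Since $q\le1/16$, we have $s_l\ge0.7\rho_0b\sqrt q$ for $l>t$, and $|s_l|\le0.1\rho_0b\sqrt q$ for $l\le t$. For $l>t+1$, monotonicity of $\mu_l$ gives

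$$s_{t+1}-s_l\ge\frac{\rho_0(b/H)q(1-q)}{\sqrt{4q/3}}\ge\frac{b\sqrt q}{4H}.$$

Thus $s_{t+1}$ exceeds zero and every other $|s_l|$ by at least $b\sqrt q/(4H)$. Adding $g_1$ changes each score by at most $\|g_1\|_\infty$. By (6), every attribute of level $t+1$ has a positive score that exceeds zero, and all absolute scores outside that level, by at least $4\varepsilon$.

*Comparing attributes within level $j=t+1$.* Write

$$\operatorname{Cov}(X_{j,a},g_1\mid u_t)=\operatorname{Cov}(q_j(R),g_1\mid u_t)+\mathbb E[(X_{j,a}-q_j(R))g_1\mid u_t].$$

The first term does not depend on $a$. The second vanishes unless $a=a_j^*$. In that case only sets with $\max S=j$ contribute, since every other set leaves a factor that is centered and independent of the rest given $R$. Each contributing set gives

$$\beta_S\frac{P(j\le R<j+m\mid u_t)}{\sqrt\rho}\sqrt{\theta(1-\theta)}\Big(\frac\theta{1-\theta}\Big)^{(k-1)/2}.$$

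The probability here is at least $3\rho/4$. Also $\rho\theta=q/8$ and $\theta\le1/16$. After division by the standard deviation, which is at most $\sqrt{4q/3}$, the contribution is at least $\beta_S\theta^{(k-1)/2}/5$. By (5), the secret attribute leads its decoys by at least $4\varepsilon$. ∎

### 5.2 Reduction to Gaussian Observations

The next lemma lets us replace a long stretch of the stream by one Gaussian vector. All distances between distributions are in total variation.

**Lemma 5.2.** *Let $\psi$ be a vector of functions that are centered and orthonormal under $P_0$, with $\|\psi\|\le B$. Let $A,B\ge1$ and $n\ge4A^2B^2$. For $\|\nu\|\le A$, put $P_\nu=(1+\langle\nu,\psi\rangle/\sqrt n)P_0$. There is a randomized map, not depending on $\nu$, that sends $\mathcal N(\nu,I)$ to within $O((AB)^3n^{-1/8})$ of $P_\nu^n$.*

*Proof.* Put $\sigma=n^{-1/8}$ and $r=(AB)^3\sigma$. For a sample $W=(W_1,\dots,W_n)$ and an independent standard Gaussian vector $\zeta$, let

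$$U=n^{-1/2}\sum_t\psi(W_t)+\sigma\zeta.$$

Write $\mathsf P_\nu$ for the law of $(W,U)$ when $W\sim P_\nu^n$. Our map draws $W$ from its conditional law given $U$ under $\mathsf P_0$.

*The statistic $U$ is nearly sufficient.* Let $\mathsf Q_\nu$ be the probability measure proportional to $e^{\langle\nu,U\rangle}\mathsf P_0$. Its conditional law of $W$ given $U$ is exactly our map. Put $x_t=\langle\nu,\psi(W_t)\rangle/\sqrt n$, so that $|x_t|\le AB/\sqrt n\le1/2$. The logarithm of the normalizing constant is

$$\sigma^2\|\nu\|^2/2+n\ln\mathbb E_0e^{x_1}=\|\nu\|^2/2+O(r).$$

Expanding $\ln(1+x_t)$ gives

$$\ln\frac{d\mathsf P_\nu}{d\mathsf Q_\nu}=-\frac12\Big(\sum_tx_t^2-\|\nu\|^2\Big)-\sigma\langle\nu,\zeta\rangle+O(r).$$

Under $\mathsf P_\nu$, the sum $\sum_tx_t^2$ has mean $\|\nu\|^2+O(r)$ and variance at most $(AB)^4/n$. The logarithm therefore has expected absolute value $O(r)$, which bounds the distance between $\mathsf P_\nu$ and $\mathsf Q_\nu$. So our map sends the $\mathsf P_\nu$-law of $U$ to within $O(r)$ of $P_\nu^n$.

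*The statistic $U$ is nearly Gaussian.* We use Lindeberg's replacement argument. For any measurable set $E$, the function $x\mapsto\Pr(x+\sigma\zeta\in E)$ has second and third directional derivatives $O(\sigma^{-2})$ and $O(\sigma^{-3})$.

Replace the vectors $\psi(W_t)$ one at a time by independent $\mathcal N(\nu/\sqrt n,I)$ vectors. The means agree, and the second moment matrices differ by $O(AB^3/\sqrt n)$ in trace norm. The third absolute moments are $O(B^3)$, since the dimension is at most $B^2$. By Taylor's theorem, the $n$ replacements change $\Pr(U\in E)$ by $O(AB^3\sigma^{-3}n^{-1/2})=O(r)$.

The resulting law is $\mathcal N(\nu,(1+\sigma^2)I)$. By Pinsker's inequality, it is within $O(\sigma^2B)$ of $\mathcal N(\nu,I)$. ∎

We will repeatedly use the fact that the likelihood ratio of $\mathcal N(\nu_0+\nu,I)$ to $\mathcal N(\nu_0,I)$ has second moment $e^{\|\nu\|^2}$ under the latter law.

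**Lemma 5.3.** *Let $\xi$ be a randomized $M$-bit function of $Z\in\mathbb R^T$. Let $t_a$ be the distance between the law of $\xi$ when $Z$ is standard Gaussian and its law when coordinate $a$ is shifted by $\lambda$. Then $T^{-1}\sum_at_a^2\le e^{\lambda^2}M/T$.*

*Proof.* Work under the standard Gaussian law, and let $\Lambda(Z_a)$ be the likelihood ratio of the shift. The shift changes the probability of $\{\xi\in E\}$ by

$$\mathbb E\big[\Lambda(Z_a)\big(\Pr(\xi\in E\mid Z_a)-\Pr(\xi\in E)\big)\big].$$

The Cauchy–Schwarz and Pinsker inequalities give $t_a^2\le e^{\lambda^2}I(Z_a;\xi)/2$. The coordinates are independent, so $\sum_aI(Z_a;\xi)\le I(Z;\xi)\le M\ln2$. ∎

### 5.3 The Cascade

A learner with little memory cannot track an interaction until it knows at least one of the attributes involved. The interaction $S$ can therefore inform it about level $j$ only while it advances from level $\min S$ to level $j$. This leads to the *load*

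$$\Gamma=\max_{j>m}\ \sum_{S\ni j}(j-\min S+1)\,\beta_S^2.$$

**Lemma 5.4.** *If $M\le D^{k-\gamma/2}$, then $n^*(M)=\Omega(H\ln d/(p\Gamma))$. If every $S\in\mathcal S$ contains a nonsecret level, the same bound holds for $M=\infty$.*

*Proof.* Draw the secret indices independently and uniformly. Give the learner $H-m\ge H/2$ phases, numbered $s=m+1,\dots,H$, each containing

$$n=\Big\lfloor\frac{\gamma\ln D}{8kp_0\Gamma}\Big\rfloor$$

examples. By (5), $n\ge\varepsilon^{-2}d^{-O(1)}$. Put $J=knp_0\Gamma$, so that $e^J\le D^{\gamma/8}$. By Lemma 5.1, a successful tree reveals $a_H^*$. We show that the learner names $a_H^*$ with probability less than $2/3$, even if each example also discloses $R$.

*Step 1: Gaussian phases.* Let $P_0$ be the distribution with $g_1$ omitted. It does not depend on $a^*$. Under $P_0$, the label is a fair sign wherever $X_0=1$ and $R\ne0$. The functions $\psi_{S,a}=YX_0\phi_{S,a}/\sqrt{p_0}$ are therefore centered and orthonormal, and

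$$P=\Big(1+\sqrt{p_0}\sum_S\beta_S\psi_{S,a_S^*}\Big)P_0.$$

Apply Lemma 5.2 to each phase, with $A^2=H\ln D$ and $B=d^{O(1)}$. The total error is $d^{O(1)}\varepsilon^{1/4}$.

We may now suppose that each phase supplies a Gaussian vector with identity covariance, independently given $a^*$, and that the learner retains $M$ bits between phases. The vector has one block for each $S$. That block has mean $\lambda_S=\sqrt{np_0}\,\beta_S$ at coordinate $a_S^*$, and mean zero elsewhere.

*Step 2: removing premature signals.* Call block $S$ of phase $s$ *premature* if $s\le\min S$. All its levels are then secret, so it has $D^k$ coordinates. Set the means of the premature blocks to zero one at a time, in order of increasing phase. There are at most $H^3$ such changes. We claim that each moves the joint law of $a^*$ and the output by at most

$$e^J\sqrt{M/D^k}\le D^{-\gamma/8}.\tag{7}$$

Consider the change at $(s,S)$. Fix the secrets outside $S$, and write $a=a_S^*$. Let $Z$ be the changed block, and let $Z'$ collect all other observations through phase $s$. In both experiments, given $a$, the vector $Z'$ is independent of $Z$ and has law $\mathcal N(\nu_0+\nu_a,I)$. Here $\nu_0$ comes from the sets disjoint from $S$, and $\nu_a$ from the sets meeting $S$.

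Suppose $S'$ contains a level $j\in S$. Before phase $s$, its block has a nonzero mean only in phases later than $\min S'$. Since $s\le j$, it has a nonzero mean in at most $j-\min S'+1$ phases through phase $s$. Summing over $S'$ and the $k$ levels of $S$ gives $\|\nu_a\|^2\le J$. Also $\lambda_S^2\le J$.

Let $\xi$ be the learner's state after phase $s$. Given $Z'=z'$, it is a randomized $M$-bit function of $Z$, and this function does not depend on $a$. Define $t_a(z')$ as in Lemma 5.3. Let $\Lambda_a$ be the likelihood ratio of $\mathcal N(\nu_0+\nu_a,I)$ to $\mathcal N(\nu_0,I)$. Take expectations over uniform $a$ and independent $z'\sim\mathcal N(\nu_0,I)$. The two laws of $(a,\xi)$ differ by at most

$$\mathbb E[\Lambda_a(z')t_a(z')]\le\sqrt{\mathbb E\Lambda_a^2}\,\sqrt{\mathbb Et_a^2}\le e^J\sqrt{M/D^k}.$$

Given the secrets and $\xi$, the two experiments continue identically. This proves (7).

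*Step 3: the last secret.* Once all premature signals are removed, fix every secret except $a_H^*$. A set $S\ni H$ now has a nonzero mean in at most $H-\min S$ phases. The part of the overall mean that depends on $a_H^*$ thus has squared norm at most $J$. If this part is removed, any guess is correct with probability $1/D$. By Cauchy–Schwarz, the probability with this part present is at most $\sqrt{e^J/D}$.

The original learner therefore succeeds with probability at most

$$d^{O(1)}\varepsilon^{1/4}+H^3D^{-\gamma/8}+D^{-1/4},$$

which is less than $2/3$ when $C_\gamma$ is large. If every set contains a nonsecret level, there are no premature blocks, and the memory bound was not used. ∎

### 5.4 Proof of Theorem 2.1

*Upper bounds.* Apply Theorem 3.4 with $\delta=1/3$. Under our assumptions, $K=O(\ln d)$, $h^2\le\varepsilon^{-2}$, and counters take $O(d^{\gamma/2})$ bits. By Section 3.2, $\mathrm{ICT}_1$ fits in $d^{1+\gamma}$ bits and $\mathrm{ICT}_2$ in $d^{2+\gamma}$ bits. Both use $O(Fn_B)$ examples.

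With unlimited memory, store $K$ groups of $\tau=\lceil C/(p\varepsilon^2)\rceil$ examples and reuse them at every node. At a principal node, a cell frequency has variance at most $w_x\pi/\tau\le w_x\pi^2\varepsilon^2/C$. Medians, Lemma 3.1 and a union bound give $n^*(\infty)=O(n_B)$.

*Lower bound for batch learning.* Take $m=1$, $H=k=2$ and $\mathcal S=\{\{1,2\}\}$. Then $\Gamma=O(\varepsilon^2)$, and the second part of Lemma 5.4 gives $n^*(\infty)=\Omega(n_B)$.

*Lower bound for subquadratic memory.* Take $k=2$, $H=2\lfloor(h-1)/2\rfloor$ and $m=\lceil H/(2\kappa)\rceil$. Then $H\asymp h$ and $m\asymp h/\kappa$. Let $\mathcal H_m=\sum_{r=1}^m1/r$. For each secret level $j$ and each $1\le r\le m$, include the pair $\{j-r,j\}$ with weight

$$\beta_{\{j-r,j\}}=\frac{20\varepsilon}{\sqrt\theta\,r\,\mathcal H_m}.$$

These weights satisfy (5). For each $r$, a level is the larger member of at most one pair and the smaller member of at most one. Hence

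$$\Gamma\le\frac{400\varepsilon^2}{\theta\mathcal H_m^2}\sum_{r=1}^m\frac{(r+1)+1}{r^2}=O\Big(\frac{m\varepsilon^2}{\mathcal H_m}\Big).$$

For $M\le d^{2-\gamma}\le D^{2-\gamma/2}$, Lemma 5.4 gives

$$n^*(M)=\Omega\big((H/m)\,\mathcal H_m\,n_B\big)=\Omega\big(\kappa\ln(eh/\kappa)\,n_B\big).$$

*Lower bound for polynomial memory.* Take $m=\lceil1/\gamma\rceil$ and $k=m+1$. If $h\le2m$, then $\kappa=O(1)$ and the batch lower bound suffices. Otherwise take $H=\min(h-1,\lfloor2m\kappa\rfloor)$, which is $\Omega(\kappa)$. For each secret level $j$, include the single set $\{j-m,\dots,j\}$, with the weight prescribed by (5). Since $m$ and $\theta$ are constants, $\Gamma=O(\varepsilon^2)$. For $M\le d^{1/\gamma}\le D^{k-\gamma/2}$, Lemma 5.4 gives $n^*(M)=\Omega(\kappa n_B)$. ∎

### 5.5 Comparison with Hoeffding Tree

The same streams show that a better split test cannot substitute for inheritance.

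**Proposition 5.5.** *Suppose a learner never revises a split, and decides when and how to split a node using only the node's identity and the examples arriving after its creation. Under the assumptions of Theorem 2.1, it needs $\Omega(hn_B)$ examples, even for independent attributes.*

*Proof.* Take $k=1$ and $H=2m=2\lfloor(h-1)/2\rfloor$. Then $\theta=q$, so the attributes are independent. Use the singletons $\{j\}$, $j>m$, with weight $\beta=20\varepsilon$, and draw the secrets uniformly.

Fix all secrets except $a_j^*$. Relative to the distribution with the term $\{j\}$ omitted, the likelihood ratio of one example has second moment at most $1+2p_0\beta^2$. The examples following the creation of $u_{j-1}$ are fresh. By Cauchy–Schwarz, that node selects $a_j^*$ within $n$ of them with probability at most $\sqrt{e^{2np_0\beta^2}/D}$. This is at most $D^{-1/4}$ when $n$ is a small constant multiple of $n_B$.

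Outside an event of probability $HD^{-1/4}$, success therefore requires more than $n$ examples at each of $m$ successive nodes. ∎

## 6 Conclusions

The cascade of delays described in [14] has a precise worst-case cost. With arbitrary attributes, every learner with polynomial memory pays a factor equal to the depth. With bounded dependence, inherited counts reduce that factor to its logarithm. Removing the logarithm takes essentially quadratic memory, and pairwise counts suffice.

These results concern exact recovery of the batch tree, with nominal attributes and a stationary stream. The hard cases are deep, unbalanced trees with small margins. We have not optimized constants or run experiments, so the effect of inherited counts on prequential accuracy remains to be measured.
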